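\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Vi}{\widetilde V_\infty}

\title{A Polynomial Depth Cutoff for Orthogonal Networks\\ in the $K^*=0$ Class with $\sigma''(0)\neq0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal weights keep the finite-width fluctuations of a critical tanh network from growing with depth, which has suggested that such networks have no depth-to-width cutoff. We show that this picture does not hold throughout the universality class of tanh. We consider smooth, bounded, increasing activations with a stable kernel fixed point $K^*=0$ and $\sigma''(0)\neq0$, and a fixed number of distinct inputs of equal norm in the basin of that fixed point. The normalized 4-point vertex still saturates, at a value $\Vi>-2$. Nevertheless, an orthogonal network of width $n$ at initialization forgets its inputs at depth $L_*=n^{15/(2+\Vi)}$. As $n\to\infty$, the total variation distance between the layer-$L$ preactivations of two datasets with different Gram matrices tends to one for $L\ll L_*$, tends to zero for $L\gg L_*$, and follows an error function in between. Shifted tanh activations realize every positive exponent. For Gaussian weights the corresponding depth is $n^{15/(17+\Vi)}$, and orthogonal weights are optimal within a family of critical rotation-invariant ensembles with bounded spectra. The proofs do not rely on a formal expansion in $1/n$.
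\end{abstract}

\section{Introduction}

A deep network is useful at initialization only if its last layer still depends on its inputs. Critical initialization prevents this dependence from being lost exponentially fast in the depth~\cite{Poole,Schoenholz,RYH}. At finite width there is a second obstacle. In a multi-layer perceptron (MLP) of depth $L$ and width $n$ with Gaussian weights, fluctuations grow like $L/n$, and this ratio acts as a cutoff for the infinite-width description~\cite{RYH}.

Orthogonal weights~\cite{Saxe,Pennington} behave differently. Day, Kahn and Roberts~\cite{DKR} found that the normalized 4-point vertex $\widetilde V$ becomes independent of depth for activations in the $K^*=0$ universality class, with the value $-2$ for tanh. From this and from measurements on tanh networks, they suggested that orthogonal networks have no $L/n$ cutoff, and that their behavior depends weakly on the depth and hardly at all on the width. Later work has derived the saturation of the other leading correlators for tanh~\cite{GG}. It is natural to ask whether saturation removes the cutoff for the whole class.

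Here we prove that it does not, and that the height of the plateau determines where the cutoff is. Write $\sigma(z)=z+az^2+bz^3+\dots$, and suppose that $a\neq0$ and $a_1\equiv3a^2+6b<0$. The second condition makes $K^*=0$ stable. The orthogonal vertex then saturates at
\begin{equation}
\Vi=-2+30\kappa,\qquad \kappa\equiv a^2/|a_1| .
\end{equation}
Under the regularity assumptions of Sec.~\ref{sec:prelim}, and for a fixed number of distinct inputs of equal norm, we compute the large-width total variation distance between the preactivation distributions of two datasets, uniformly in depth (Theorem~\ref{thm:main}). It falls from one to zero at depths of order
\begin{equation}
L_*=n^{1/(2\kappa)}=n^{15/(2+\Vi)}\quad\text{(orthogonal)},\qquad
L_*\sim n^{1/(1+2\kappa)}\quad\text{(Gaussian)}.
\label{eq:intro}
\end{equation}
Beyond $L_*$, no procedure that sees only the last layer can tell the datasets apart. Since $\kappa$ can be any positive number, the orthogonal cutoff can be any power of $n$, including powers below one. Orthogonal weights always outlast Gaussian weights, but no ensemble in the rotation-invariant family defined below outlasts orthogonal weights. Tanh itself has $\kappa=0$ and is not covered by the theorem. Formally setting $\kappa=0$ in Eq.~(\ref{eq:intro}) gives the scale $L\sim n$ of Ref.~\cite{RYH} and the infinite cutoff suggested in Ref.~\cite{DKR}.

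Sec.~\ref{sec:prelim} states the assumptions and reduces the network to a Markov chain of Gram matrices. Sec.~\ref{sec:kernel} treats infinite width, where the data-dependent part of the normalized kernel decays as $\ell^{-\kappa}$, and computes $\Vi$. Sec.~\ref{sec:clt} proves a central limit theorem for the finite-width noise. Sec.~\ref{sec:cutoff} turns the comparison of signal and noise into the total variation result and discusses earlier work, and Sec.~\ref{sec:concl} concludes. Two lemmas on a single layer are proved in Appendices~\ref{app:avg} and~\ref{app:smooth}.

\section{Notation and preliminaries}
\label{sec:prelim}

We study the MLP
\begin{equation}
\mathbf z^{(1)}=W^{(1)}\mathbf x,\qquad \mathbf z^{(\ell+1)}=W^{(\ell+1)}\sigma(\mathbf z^{(\ell)}),
\end{equation}
with inputs and layers of dimension $n$, at the critical point $C_W=1$, $C_b=0$. Angle brackets $\langle\cdot\rangle_y$ denote a centered Gaussian expectation with covariance $y$.

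\paragraph{Activations.} We assume that $\sigma$ is smooth, that $\sigma$ and each of its derivatives are bounded, that $\sigma'>0$, and that
\begin{equation}
\sigma(z)=z+az^2+bz^3+O(z^4),\qquad a\neq0,\qquad a_1=3a^2+6b<0 .
\end{equation}
An example is tanh recentered at the point where it takes the value $t$ and rescaled to unit slope:
\begin{equation}
\sigma_t(z)=\frac{\tanh z}{1+t\tanh z},\qquad a=-t,\qquad a_1=9t^2-2,\qquad \kappa=\frac{t^2}{2-9t^2}.
\label{eq:example}
\end{equation}
As $t^2$ runs over $(0,2/9)$, $\kappa$ runs over $(0,\infty)$.

\paragraph{Data.} A dataset consists of $m\ge2$ inputs with $\mathbf x_\alpha\cdot\mathbf x_\beta=nK^{(1)}c_{\alpha\beta}$, where $c_{\alpha\alpha}=1$ and $c_{\alpha\beta}<1$ for $\alpha\neq\beta$. The quantities $m$, $K^{(1)}>0$ and $c$ are fixed as $n\to\infty$. The single-input kernel obeys $K^{(\ell+1)}=g(K^{(\ell)})$ with $g(K)=\langle\sigma^2\rangle_K$. We assume $g(K)<K$ for $0<K\le K^{(1)}$, so that $K^{(\ell)}$ decreases to zero. This holds automatically for small $K^{(1)}$, by Eq.~(\ref{eq:K}) below.

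\paragraph{Weights.} The layers are i.i.d., with one of the following distributions, each labeled by a number $v$.
\begin{itemize}
\item \emph{Orthogonal:} $W$ is Haar distributed on $O(n)$, and $v=0$.
\item \emph{Gaussian:} the entries of $W$ are independent $\mathcal N(0,1/n)$, and $v=1$.
\item \emph{Prescribed spectrum:} $W=O\operatorname{diag}\big((1+\sqrt v\,t_i)^{1/2}\big)O'$ with $O,O'$ independent Haar matrices. Here $0\le v\le B$, and the deterministic $t_i$ satisfy $\sum_it_i=0$, $\sum_it_i^2=n$, $|t_i|\le B$ and $1+\sqrt v\,t_i\ge0$. The constant $B$ is fixed, while $v$ and $t_i$ may depend on $n$.
\end{itemize}
In the last case $v$ is the variance of the squared singular values. Constants $C$ never depend on $n$, $\ell$, $L$, $v$ or $t_i$. We write $\|\cdot\|_k$ for the $L^k$ norm and $\|\cdot\|$ for the operator norm.

\paragraph{The Gram matrix chain.} Let $Z^{(\ell)}$ be the $n\times m$ matrix of preactivations, and put
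\begin{equation}
Y_\ell=\frac{Z^{(\ell)T}Z^{(\ell)}}{nK^{(\ell)}} .
\end{equation}
Let $\xi$ be uniform among $n\times m$ matrices with $\xi^T\xi=nI$, and let $\zeta$ be a standard Gaussian $n\times m$ matrix. Their rows are $\xi_i,\zeta_i\in\mathbb R^m$. By left invariance of the weights, $Z^{(\ell)}$ given $Y_1,\dots,Y_\ell$ is distributed as $\sqrt{K^{(\ell)}}\,\xi Y_\ell^{1/2}$. Hence, given $Y_\ell=y$, the normalized Gram matrix of the activations is
\begin{equation}
\Phi_\ell(y,\xi)=\frac1{n\,g(K)}\sum_i\sigma(\sqrt Kz_i)\,\sigma(\sqrt Kz_i)^T,\qquad z_i=y^{1/2}\xi_i,\qquad K=K^{(\ell)} .
\label{eq:Phi}
\end{equation}
We call this the \emph{nonlinear half-step}. By right invariance and the polar decomposition of $\sigma(Z^{(\ell)})$, the next weight matrix performs the \emph{linear half-step}
\begin{equation}
Y_{\ell+1}=\Phi_\ell+\sqrt{v/n}\;\Phi_\ell^{1/2}N\Phi_\ell^{1/2}.
\label{eq:lin}
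\end{equation}
Here $N=n^{-1/2}\sum_i(\zeta_i\zeta_i^T-I)$ for Gaussian weights, and $N=n^{-1/2}\sum_it_i\xi_i\xi_i^T$ for a prescribed spectrum. Every half-step uses a fresh copy of $\xi$ or $\zeta$. The matrix $Y_1$ is obtained from $c$ by one linear half-step. Thus $(Y_\ell)$ is a Markov chain, and $c$ enters only through its initial condition.

The following comparison with Gaussian rows is proved in Appendix~\ref{app:avg}.

\begin{lemma}\label{lem:avg}
Split the rows into disjoint groups $[j]$ of size one or two. Suppose that the functions $\phi_j$ and their first two derivatives are bounded by $A(1+|x|)^q$. Then for every $k\ge2$,
\[
\Big\|\frac1n\sum_j\big[\phi_j(\xi_{[j]})-\E\phi_j(\zeta_{[j]})\big]\Big\|_k\le \frac{C_{k,q}A}{\sqrt n},\qquad
\big|\E\phi_j(\xi_{[j]})-\E\phi_j(\zeta_{[j]})\big|\le \frac{C_qA}{n}.
\]
The first bound also holds with $\zeta$ in place of $\xi$.
\end{lemma}

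In particular $\E N=0$ and $\|N\|_k\le C_k$. For a prescribed spectrum and symmetric $h$, the identity $\sum_{i\neq j}t_it_j=-n$ gives $\Var\tr(hN)=\E q_1^2-\E q_1q_2$ with $q_i=\xi_i^Th\xi_i$. Lemma~\ref{lem:avg} then shows that
\begin{equation}
\Cov\big(y^{1/2}Ny^{1/2}\big)=\Cov_y(zz^T)+O(|y|^2/n),
\label{eq:covN}
\end{equation}
where $\Cov_y$ refers to $z\sim\mathcal N(0,y)$. For Gaussian weights this holds without the error term.

\paragraph{Coordinates.} We identify a symmetric $m\times m$ matrix $h$ with the vector of coordinates
\begin{equation}
h_{\alpha\alpha}\quad(1\le\alpha\le m),\qquad h_{\alpha\beta}-\tfrac14(h_{\alpha\alpha}+h_{\beta\beta})\quad(\alpha<\beta).
\label{eq:coords}
\end{equation}
Norms, inner products and covariances of symmetric matrices refer to these coordinates. Let $\Lambda$ be the diagonal operator equal to $1$ on the first group and to $\kappa$ on the second, and put $\gamma=\min(1,\kappa)$. Finally, $y^*$ is the positive definite matrix with diagonal entries $1$ and off-diagonal entries $1/2$, and $\mathcal B(r)$ is the closed ball of radius $r$ about $y^*$.

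\section{Kernel and 4-point vertex at large depth}
\label{sec:kernel}

We begin at infinite width. We show that all correlations tend to $1/2$, that the dependence on the data decays exactly as $\ell^{-\kappa}$, and that the same exponent sets the plateau of $\widetilde V$.

\subsection{Expansion about the fixed point}

Taylor's formula with integral remainder gives, for $z\in\mathbb R^m$ and $K\le K^{(1)}$,
\begin{equation}
K^{-1}\sigma(\sqrt Kz)\sigma(\sqrt Kz)^T=zz^T+\sqrt K\,p(z)+K\,q_K(z),
\end{equation}
where
\begin{equation}
p_{\alpha\beta}=a(z_\alpha^2z_\beta+z_\alpha z_\beta^2),\qquad
(q_0)_{\alpha\beta}=a^2z_\alpha^2z_\beta^2+b(z_\alpha^3z_\beta+z_\alpha z_\beta^3).
\end{equation}
Each $z$-derivative of $q_K-q_0$ is bounded by $\sqrt K$ times a fixed polynomial. For a single input this yields $g(K)=K+a_1K^2+O(K^{5/2})$. Hence $1/K^{(\ell+1)}=1/K^{(\ell)}+|a_1|+O(\sqrt{K^{(\ell)}})$, and summing,
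\begin{equation}
g(K)=K+a_1K^2+O(K^{5/2}),\qquad K^{(\ell)}=\frac1{|a_1|\ell}+O(\ell^{-3/2}).
\label{eq:K}
\end{equation}
Put $\rho=K/g(K)$. Orthogonality gives $\frac1n\sum_iz_iz_i^T=y$ exactly, so Eq.~(\ref{eq:Phi}) becomes
\begin{equation}
\Phi_\ell=y+\frac{\sqrt K}{n}\sum_i\Big[p(z_i)+\sqrt K\,\psi_K(y,z_i)\Big],\qquad
\psi_K=\rho\,q_K+\frac{\rho-1}{K}\big(y+\sqrt K\,p\big).
\label{eq:Phiexp}
\end{equation}

Replacing the average over rows by a Gaussian expectation defines the infinite-width map
\begin{equation}
T_\ell(y)=\frac{\langle\sigma\sigma^T\rangle_{Ky}}{g(K)}=y+K\,B_K(y),\qquad B_K(y)=\langle\psi_K(y,\cdot)\rangle_y .
\end{equation}
We will use the standard formula
\begin{equation}
\frac{d}{du}\langle f\rangle_{y+uh}=\frac12\big\langle\tr(h\nabla^2f)\big\rangle_{y+uh},
\label{eq:Price}
\end{equation}
valid along segments of positive semidefinite matrices. It shows that $B_K=B_0+O(\sqrt K)$ in $C^1$ on bounded sets of such matrices, where
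\begin{equation}
B_0(y)_{\alpha\beta}=a^2(y_{\alpha\alpha}y_{\beta\beta}+2y_{\alpha\beta}^2)+3b\,y_{\alpha\beta}(y_{\alpha\alpha}+y_{\beta\beta})-a_1y_{\alpha\beta}.
\label{eq:B0}
\end{equation}
Direct substitution gives $B_0(y^*)=0$. The derivative at $y^*$ in the direction $h$ has diagonal entries $a_1h_{\alpha\alpha}$ and off-diagonal entries $-a^2h_{\alpha\beta}+\frac14(a^2+a_1)(h_{\alpha\alpha}+h_{\beta\beta})$. In the coordinates~(\ref{eq:coords}) this says
\begin{equation}
DB_0(y^*)=-|a_1|\Lambda .
\label{eq:DB}
\end{equation}

\subsection{Decay of the data dependence}

Define $\bar Y_1=c$ and $\bar Y_{\ell+1}=T_\ell(\bar Y_\ell)$. The diagonal of $\bar Y_\ell$ stays equal to one.

\begin{proposition}\label{prop:signal}
We have $\bar Y_\ell\to y^*$. There is a strictly increasing function $\mu$ on $[-1,1)$, depending only on $\sigma$ and $K^{(1)}$, such that for any two datasets
\[
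\ell^\kappa(\bar Y_\ell-\bar Y'_\ell)\to\Delta,\qquad \Delta_{\alpha\alpha}=0,\qquad \Delta_{\alpha\beta}=\mu(c_{\alpha\beta})-\mu(c'_{\alpha\beta})\quad(\alpha\neq\beta).
\]
\end{proposition}

\begin{proof}
Each off-diagonal entry follows a scalar recursion $c_{\ell+1}=f_\ell(c_\ell)$, with $f_\ell(1)=1$. By Eq.~(\ref{eq:Price}), $f_\ell'=\rho\langle\sigma'\sigma'\rangle>0$, so $c_\ell<1$ for all $\ell$. By Eqs.~(\ref{eq:K}) and~(\ref{eq:B0}),
\[
f_\ell(c)=c+\frac\kappa\ell(1-c)(1-2c)+O(\ell^{-3/2})\qquad\text{in }C^1[-1,1].
\]
The error vanishes at $c=1$, so it is $O((1-c)\ell^{-3/2})$. Therefore $x_\ell=(1-c_\ell)^{-1}-2$ satisfies
\begin{equation}
x_{\ell+1}=(1-\kappa/\ell)\,x_\ell+O\big(\ell^{-3/2}(1+|x_\ell|)\big).
\label{eq:chung}
\end{equation}
For $0<\delta<\min(\kappa,1/2)$, induction from a large $\ell$ gives $|x_\ell|\le C\ell^{-\delta}$. Thus $c_\ell=\frac12+O(\ell^{-\delta})$.

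For two trajectories, the mean value theorem now gives
\[
c_{\ell+1}-c'_{\ell+1}=\big(1-\kappa/\ell+O(\ell^{-1-\delta})\big)(c_\ell-c'_\ell),
\]
and every factor is strictly positive. So $\ell^\kappa(c_\ell-c'_\ell)$ converges to a positive multiple of $c_1-c_1'$. Define $\mu(c_1)$ to be this limit when $c_1'=0$.
\end{proof}

\subsection{Saturation of $V$}

For orthogonal weights, Ref.~\cite{DKR} derives the single-input recursion
\[
V^{(\ell+1)}=\langle\sigma^4\rangle_K-3\langle\sigma^2\rangle_K^2+\chi_\parallel^2(K)V^{(\ell)},\qquad \chi_\parallel=g' .
\]
For our activations $\chi_\parallel=1+2a_1K+O(K^{3/2})$ and $\langle\sigma^4\rangle_K=3K^2+(90a^2+60b)K^3+O(K^{7/2})$. The source term is therefore $(60a^2+4a_1)K^3+O(K^{7/2})$, and $\widetilde V=V/K^2$ obeys
\[
\widetilde V^{(\ell+1)}=\Big(1-\frac2\ell\Big)\widetilde V^{(\ell)}+\frac{60\kappa-4}{\ell}+O\big(\ell^{-3/2}(1+|\widetilde V^{(\ell)}|)\big).
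\]
The induction used for Eq.~(\ref{eq:chung}) gives
\begin{equation}
\widetilde V^{(\ell)}\to\Vi=30\kappa-2\qquad\text{(orthogonal)} .
\end{equation}
We use this only to express $\kappa$ in terms of $\Vi$. Nothing below depends on the recursion for $V$.

\section{Finite-width fluctuations of the Gram matrix}
\label{sec:clt}

We next show that the noise in $Y_\ell$ is asymptotically Gaussian, of size
\begin{equation}
\ve_\ell=\sqrt{(1+v\ell)/n}.
\end{equation}
The two half-steps contribute the covariances
\begin{equation}
\Xi_0=|a_1|^{-1}\Cov_{y^*}p(z),\qquad \Xi_1=\Cov_{y^*}(zz^T).
\end{equation}
Both are positive definite. Indeed, for symmetric $h\neq0$, the polynomials $\tr(hp(z))=2a\sum_{\alpha\beta}h_{\alpha\beta}z_\alpha^2z_\beta$ and $z^Thz$ are nonconstant. Define
\begin{equation}
\Sigma(L)=\frac{\Sigma_0+vL\,\Sigma_1}{n},\qquad
\Sigma_0=\int_0^1x^\Lambda\,\Xi_0\,x^\Lambda\,\frac{dx}x,\qquad
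\Sigma_1=\int_0^1x^\Lambda\,\Xi_1\,x^\Lambda\,dx .
\label{eq:Sigma}
\end{equation}
The eigenvalues of $\Sigma(L)$ lie between $\ve_L^2/C$ and $C\ve_L^2$.

\begin{proposition}\label{prop:clt}
Let $n,L\to\infty$ with $(\log L+vL)/n\to0$. Then
\[
\Sigma(L)^{-1/2}(Y_L-\bar Y_L)\Rightarrow\mathcal N(0,I).
\]
Moreover, for every small $r>0$ there is an $\ell_0$ such that, with probability tending to one, $Y_\ell\in\mathcal B(r)$ for all $\ell_0\le\ell\le L$.
\end{proposition}

For orthogonal weights, then, the fluctuations of the whole multi-input Gram matrix remain of order $n^{-1/2}$ at every subexponential depth. The proof occupies the rest of this section. We write $\E_\ell$ for expectation given $Y_1,\dots,Y_\ell$.

\subsection{One layer}

Take $r$ small enough that $\mathcal B(3r)$ consists of positive definite matrices, and let $y\in\mathcal B(3r)$. The law of $\xi$ is unchanged when one row changes sign, and $p$ is odd. So the $p(z_i)$ are exactly centered and pairwise uncorrelated. Eq.~(\ref{eq:Phiexp}) and Lemma~\ref{lem:avg} give
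\begin{equation}
\begin{gathered}
\E\Phi_\ell=T_\ell(y)+O(K/n),\qquad \|\Phi_\ell-T_\ell(y)\|_k\le C_k\sqrt{K/n},\\
\Cov\Phi_\ell=\frac Kn\Big[\Cov_yp+O(\sqrt K+1/n)\Big].
\end{gathered}
\label{eq:onestep}
\end{equation}
The linear half-step adds a conditionally centered term, whose covariance is given by Eq.~(\ref{eq:covN}). Hence, when $Y_\ell\in\mathcal B(r)$, we can write $Y_{\ell+1}=T_\ell(Y_\ell)+\beta_\ell+\nu_\ell$, where $\beta_\ell$ is a function of $Y_\ell$ and
\begin{gather}
|\beta_\ell|\le\frac C{n\ell},\qquad \E_\ell\nu_\ell=0,\qquad \E_\ell|\nu_\ell|^4\le\frac{C\ve_\ell^4}{\ell^2},\label{eq:mom}\\
\E_\ell[\nu_\ell\otimes\nu_\ell]=\frac1n\Big(\frac{\Xi_0}\ell+v\,\Xi_1\Big)+\frac{\ve_\ell^2}{\ell}\,O\big(|Y_\ell-y^*|+\ell^{-1/2}+n^{-1}\big).\label{eq:cov}
\end{gather}

\subsection{Stability}

Put $e_\ell=Y_\ell-\bar Y_\ell$. For any fixed $\ell$ we have $\E|e_\ell|^2\le C_\ell/n$. This follows by induction from three facts:
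\begin{itemize}
\item $T_\ell$ is Lipschitz on positive semidefinite matrices, by Eq.~(\ref{eq:Price}) and the bounds on $\sigma$;
\item $\|\Phi_\ell(y,\xi)-T_\ell(y)\|_2\le C_\ell(1+|y|)n^{-1/2}$, by Lemma~\ref{lem:avg};
\item $\Phi_\ell$ is bounded, so the linear half-step moves it by $O(n^{-1/2})$ in $L^2$.
\end{itemize}

When $Y_\ell$ and $\bar Y_\ell$ lie in $\mathcal B(r)$,
\begin{equation}
e_{\ell+1}=(I-\Lambda_\ell/\ell)\,e_\ell+\beta_\ell+\nu_\ell,\qquad
\Lambda_\ell=-\ell K\int_0^1DB_K(\bar Y_\ell+ue_\ell)\,du .
\label{eq:err}
\end{equation}
Eqs.~(\ref{eq:K}) and~(\ref{eq:DB}) give
\begin{equation}
\|\Lambda_\ell-\Lambda\|\le C\big(|e_\ell|+|\bar Y_\ell-y^*|+\ell^{-1/2}\big).
\label{eq:Lam}
\end{equation}
Choose $r$ small, and then $\ell_0\ge2\max(1,\kappa)$ large, so that for $\ell\ge\ell_0$ this bound is at most $\gamma/2$ and $\bar Y_\ell\in\mathcal B(r/2)$. Let $\tau$ be the first $\ell\ge\ell_0$ with $Y_\ell\notin\mathcal B(r)$. For $\ell\ge\tau$, redefine the evolution of $e_\ell$ by Eq.~(\ref{eq:err}) with $\Lambda_\ell=\Lambda$ and $\beta_\ell=\nu_\ell=0$.

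Now $\|I-\Lambda_\ell/\ell\|\le1-\theta$ with $\theta=\gamma/(2\ell)$. By convexity, $((1-\theta)x+x')^2\le(1-\theta)x^2+x'^2/\theta$. Together with Eq.~(\ref{eq:mom}), this gives
\begin{equation}
\E_\ell|e_{\ell+1}|^2\le\Big(1-\frac\gamma{2\ell}\Big)|e_\ell|^2+\frac{C\ve_\ell^2}{\ell}.
\end{equation}
Since $\ve_\ell$ is nondecreasing, induction yields $\E|e_\ell|^2\le C\ve_\ell^2$. Also, $|e_\ell|^2+C\sum_{j=\ell}^{L-1}\ve_j^2/j$ is a nonnegative supermartingale, and $|e_\tau|\ge r/2$. The maximal inequality gives
\begin{equation}
\Pp(\tau\le L)\le C(1+\log L+vL)/n\to0 .
\end{equation}
This is the second assertion of the proposition. It also shows that the redefinition of $e_\ell$ is immaterial.

\subsection{Gaussian limit}

Let $\Pi_\ell=\prod_{j=\ell}^{L-1}(I-\Lambda/j)$. Then $\|\Pi_\ell\|\le(\ell/L)^\gamma$ and $\Pi_\ell=(\ell/L)^\Lambda(I+O(1/\ell))$. Solving Eq.~(\ref{eq:err}),
\begin{equation}
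e_L=\Pi_{\ell_0}e_{\ell_0}+\sum_{\ell=\ell_0}^{L-1}\Pi_{\ell+1}\Big[\frac{(\Lambda-\Lambda_\ell)e_\ell}{\ell}+\beta_\ell\Big]+\sum_{\ell=\ell_0}^{L-1}\Pi_{\ell+1}\nu_\ell .
\end{equation}
The weights $\|\Pi_{\ell+1}\|/\ell$ have bounded sum, and each of them tends to zero as $L\to\infty$. The first term has expected norm $O(L^{-\gamma}n^{-1/2})=o(\ve_L)$. The $\beta_\ell$ contribute $O(1/n)=o(\ve_L)$. By Eq.~(\ref{eq:Lam}),
\[
\E|(\Lambda-\Lambda_\ell)e_\ell|\le C\ve_L\big(\ve_L+|\bar Y_\ell-y^*|+\ell^{-1/2}\big),
\]
so these terms also contribute $o(\ve_L)$.

The last sum is a martingale. By Eq.~(\ref{eq:cov}), the bound $\Pp(\tau\le L)\to0$ and a Riemann sum, its conditional covariances add up to $\Sigma(L)+o(\ve_L^2)$ in probability. Its fourth moments add up to at most $C\ve_L^4\sum_{\ell\le L}(\ell/L)^{4\gamma}\ell^{-2}=o(\ve_L^4)$. The martingale central limit theorem~\cite[Cor.~3.1]{HH} states that a martingale array whose conditional variances sum to a constant in probability, and whose fourth moments sum to zero in the limit, is asymptotically normal with that variance. Applying it to each linear functional proves Proposition~\ref{prop:clt}.\qed

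\section{The depth cutoff}
\label{sec:cutoff}

The signal $L^{-\kappa}$ meets the noise $\ve_L$ at the depth $L_*$ defined by
\begin{equation}
L_*^{2\kappa}(1+vL_*)=n .
\end{equation}
This comparison is not yet a lower bound. Weak convergence leaves open the possibility that the data can be read from finer features of the distribution of $Y_L$. We now exclude that possibility.

\subsection{Total variation profile}

Let $\TV(L)$ be the total variation distance between the laws of $Z^{(L)}$, over the random weights, for two datasets.

\begin{theorem}\label{thm:main}
Let the activation, the weights and two datasets be as in Sec.~\ref{sec:prelim}, with the same $m$ and $K^{(1)}$ and with $c\neq c'$. Let $\Delta\neq0$ be given by Proposition~\ref{prop:signal} and $\Sigma(L)$ by Eq.~(\ref{eq:Sigma}). Then
\begin{equation}
\lim_{n\to\infty}\ \sup_{L\ge1}\ \big|\TV(L)-\mathcal P(L)\big|=0,\qquad
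\mathcal P(L)\equiv\erf\Bigg(L^{-\kappa}\sqrt{\frac{\Delta\cdot\Sigma(L)^{-1}\Delta}{8}}\Bigg).
\end{equation}
In particular, $\TV(L)\to1$ if $L/L_*\to0$, and $\TV(L)\to0$ if $L/L_*\to\infty$.
\end{theorem}

We record three consequences before giving the proof.

\paragraph{Orthogonal weights are optimal.} The matrix $\Sigma(L)$ increases with $v$. So at every depth $\mathcal P(L)$ is largest for $v=0$, and no ensemble of Sec.~\ref{sec:prelim} has a cutoff beyond $n^{1/(2\kappa)}$. This order is attained exactly when $v=O(n^{-1/(2\kappa)})$. Any fixed $v>0$ gives the Gaussian exponent $1/(1+2\kappa)$. For the activation~(\ref{eq:example}), the choice $t^2=2/11$ puts the orthogonal cutoff at $L_*=n$, and $t^2=1/5$ puts it at $L_*=\sqrt n$.

\paragraph{A limit on learning from the last layer.} Take a fixed number of labeled examples from each of two classes, and one test input whose class is a fair coin. Let distinct inputs have correlation $c_+\in(0,1)$ within a class and $0$ across classes. The two possible test labels give two datasets. Any rule that sees only $Z^{(L)}$ and the training labels has accuracy at most $\frac12(1+\TV(L))$, and the best rule attains this value. The bound applies to a head of any size trained in any way on the frozen layers. Hence for $n^{1/(1+2\kappa)}\ll L\ll n^{1/(2\kappa)}$, orthogonal features allow asymptotically perfect prediction while Gaussian features allow only guessing. For $L\gg n^{1/(2\kappa)}$, both allow only guessing.

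\paragraph{Two inputs.} For $m=2$ put $z_\pm=(z_1\pm z_2)/2$, which are independent with variances $3/4$ and $1/4$ under $y^*$. The off-diagonal coordinate of $p$ is $a(z_+^3-5z_+z_-^2)$, and the mean of its diagonal entries is $a(2z_+^3+6z_+z_-^2)$. Their variances are $45a^2/8$ and $81a^2/2$, and their covariance is $27a^2/4$. The difference of the diagonal entries is uncorrelated with both. Eq.~(\ref{eq:Sigma}) then gives
\begin{equation}
\mathcal P(L)=\erf\Bigg(\frac{|\mu(c_{12})-\mu(c'_{12})|}{\sqrt{45/2-18\kappa/(1+\kappa)^2}}\,\frac{\sqrt n}{L^\kappa}\Bigg)\qquad\text{(orthogonal)} .
\end{equation}

\subsection{Smoothing by the last layers}

A single layer injects only a small part of the total noise. We show that the last $\delta L$ layers together blur any test function on the full scale $\ve_L$.

\begin{proposition}\label{prop:smooth}
Let $n,L\to\infty$ with $L\le n^{C}$ and $vL/n\to0$. Fix $0<\delta<1/2$ and put $L'=\lceil(1-\delta)L\rceil$. For every smooth compactly supported $f$ with $|f|\le1$, there is a function $u$, not depending on $c$, such that
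\[
|u|\le1,\qquad |\nabla u|\le\frac{C}{\sqrt\delta\,\ve_L},\qquad \big|\E f(Y_L)-\E u(Y_{L'})\big|=o(1).
\]
For each dataset the error is uniform in $f$.
\end{proposition}

To prepare for the proof, we write every half-step between layers $L'$ and $L$ in the form
\begin{equation}
y\mapsto y+sF(y,\omega),\qquad F=\frac1{\sqrt n}\sum_j\varphi_j(y,\omega_j).
\label{eq:half}
\end{equation}
Each $\omega_j=(x,x')$ is a pair of rows, and we put $z=y^{1/2}x$ and $z'=y^{1/2}x'$. There are three cases.
\begin{enumerate}
\item For a nonlinear half-step, $s=\sqrt{K/n}$, the rows of $\xi$ are paired arbitrarily, and $\varphi_j$ is the sum of $p+\sqrt K\psi_K$ over $z$ and $z'$.
\item For a prescribed spectrum, $s=\sqrt{v/n}$ and $\varphi_j=t\,zz^T+t'z'z'^T$, where $t,t'$ belong to the two rows. We choose a pairing with $\sum_j(t-t')^2\ge n-1$. One exists because $\E(t-t')^2\ge2$ for a uniformly random pair.
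\item For Gaussian weights, $s=n^{-1/2}$ and $\varphi_j=zz^T-y$. Here $x=\zeta_j$, and $x'$ is an auxiliary independent Gaussian row.
\end{enumerate}
If $n$ is odd, the unpaired row in cases 1 and 2 forms a term by itself.

We now localize the chain. Fix a smooth map $\pi$ into $\mathcal B(3r)$ which has bounded derivative and is the identity on $\mathcal B(2r)$. From here on $F(y,\omega)$ stands for $F(\pi(y),\omega)$, so that Eq.~(\ref{eq:half}) is defined for every symmetric $y$. The following is proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
Let $r$ be small, let $n$ and $L$ be large, and consider a half-step with $s>0$. There is a law $\widetilde\Pp$ for $\omega$, independent of $y$, whose density with respect to the original law is at most $1+C_kn^{-k}$ for every $k$, and such that
\[
\big|\nabla_y\widetilde\E\,u(y+sF)\big|\le\frac Cs\,\Big(\widetilde\Var\,u(y+sF)\Big)^{1/2}
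\]
for all $y$ and all bounded $C^1$ functions $u$ with bounded gradient.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Let $J=L-L'$, so that $J\ge\delta L/2$ for large $L$. If $vL\le1$, mark the $J$ nonlinear half-steps. Otherwise mark the $J$ linear ones. Each marked half-step has $s\ge\ve_L/(C\sqrt L)$. Let $\widetilde Y_0,\dots,\widetilde Y_{2J}$ be the localized chain, with the law $\widetilde\Pp$ used at marked half-steps. Define
\[
u_i(y)=\E\big[f(\widetilde Y_{2J})\,\big|\,\widetilde Y_i=y\big],\qquad u=u_0 .
\]
These functions are bounded by one and are $C^1$ with bounded gradient.

Start this chain at $Y_{L'}$. It can be coupled to agree with the true chain unless one of three events occurs:
\begin{itemize}
\item the two choices of $\omega$ differ at a marked half-step;
\item some $Y_\ell$ with $L'\le\ell\le L$ lies outside $\mathcal B(r)$;
\item a nonlinear half-step starts in $\mathcal B(r)$ and ends outside $\mathcal B(2r)$.
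\end{itemize}
The second has probability $o(1)$ by Proposition~\ref{prop:clt}. The first and third have probability at most $C_kLn^{-k}$ for every $k$, by Lemma~\ref{lem:smooth} and Eq.~(\ref{eq:onestep}). Since $L\le n^C$, we get $|\E f(Y_L)-\E u(Y_{L'})|=o(1)$ uniformly in $f$.

It remains to bound $\nabla u$. Under the original law, $\|\E\,sD_yF\|\le C/L$. For a nonlinear half-step this holds because the $y$-derivative of $p(y^{1/2}x)$ is odd in $x$, and for a linear half-step $\E F$ vanishes identically. By Lemma~\ref{lem:avg}, $sD_yF$ has variance at most $Cs^2\le C/L$. Hence
\[
\E|h+sD_yF\,h|^2\le(1+C/L)|h|^2 .
\]
The same holds under $\widetilde\Pp$, by the bound on its density. So if $h_i$ is the derivative of $\widetilde Y_i$ with respect to its starting point in a unit direction $h$, then $\E|h_i|^2\le C$ for all $i\le2J$.

The chain rule gives $\nabla u\cdot h=\E[\nabla u_i(\widetilde Y_i)\cdot h_i]$ for every $i$. Average this identity over the $J$ indices at which a marked half-step begins. Applying Lemma~\ref{lem:smooth} to $u_{i+1}$ and then Cauchy--Schwarz,
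\[
|\nabla u\cdot h|\le\frac{C\sqrt L}{J\ve_L}\Big(\sum_i\E|h_i|^2\Big)^{1/2}\Big(\sum_i\E\,\Var\big(u_{i+1}(\widetilde Y_{i+1})\,\big|\,\widetilde Y_i\big)\Big)^{1/2}.
\]
The first sum is at most $CJ$. The second is at most one, because $u_i(\widetilde Y_i)$ is a martingale bounded by one. Thus $|\nabla u|\le C\sqrt{L/J}/\ve_L$, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The matrix $Y_L$ is a function of $Z^{(L)}$, and the law of $Z^{(L)}$ given $Y_L$ does not depend on $c$. So $\TV(L)$ is the distance between the laws of $Y_L$ and $Y_L'$. By the Markov property it is nonincreasing in $L$.

The profile $\mathcal P$ is also nonincreasing. The argument of the error function is comparable to $L^{-\kappa}/\ve_L$, which at $L=xL_*$ lies between $x^{-\kappa}$ and $x^{-\kappa-1/2}$. Hence $\mathcal P(xL_*)$ tends to $1$ as $x\to0$ and to $0$ as $x\to\infty$, uniformly in $n$. Since $L_*\to\infty$, monotonicity reduces the theorem to showing $\TV(L)-\mathcal P(L)\to0$ along sequences with $L/L_*$ bounded above and below.

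Along such a sequence, $\ve_L\asymp L^{-\kappa}\to0$ and $L\le Cn^{1/(2\kappa)}$. So Propositions~\ref{prop:clt} and~\ref{prop:smooth} apply. Let $\mathcal G_L=\mathcal N(\bar Y_L,\Sigma(L))$, and define $\mathcal G'_L$ likewise for the second dataset. Two Gaussians with a common covariance, whose means are at Mahalanobis distance $d$, are at total variation distance $\erf(d/\sqrt8)$, and this distance is attained by a half-space. By Proposition~\ref{prop:signal}, the distance between $\mathcal G_L$ and $\mathcal G_L'$ is $\mathcal P(L)+o(1)$. Applying Proposition~\ref{prop:clt} to the optimal half-space gives
\[
\TV(L)\ge\mathcal P(L)-o(1).
\]

For the reverse inequality, recall that $2\TV(L)$ is the supremum of $\E f(Y_L)-\E f(Y'_L)$ over the functions $f$ of Proposition~\ref{prop:smooth}. Fix $\delta$, and let $u$ correspond to $f$. The functions $w\mapsto u(\bar Y_{L'}+\Sigma(L')^{1/2}w)$ are uniformly bounded and uniformly Lipschitz. Weak convergence is uniform over such a family~\cite[Thm.~11.3.3]{Dudley}. So Proposition~\ref{prop:clt} at depth $L'$ gives
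\[
\E f(Y_L)-\E f(Y'_L)=\int u\,d\mathcal G_{L'}-\int u\,d\mathcal G'_{L'}+o(1)\le2\mathcal P(L')+o(1),
\]
uniformly in $f$. Finally, the argument of the error function at $L'$ exceeds that at $L$ by a factor of at most $(1-\delta)^{-\kappa-1/2}$, so $\mathcal P(L')\le\mathcal P(L)+C\delta$. Letting $\delta\to0$ completes the proof.\qed

\subsection{Relation to previous work}

The exponent $\kappa$ equals $1-p_\perp$, where $p_\perp$ is the critical exponent for nearby inputs in Ref.~\cite{RYH}. The polynomial drift~(\ref{eq:B0}) appears in the covariance SDE of Li, Nica and Roy~\cite{LNR} for shaped networks with Gaussian weights. Closest to our subject, Combette, Pustelnik and Venaille~\cite{CPV} find that when the width is sent to infinity first, input correlations survive to infinite depth only if $\sigma''(0)=0$. They estimate the finite-width fluctuations in that case. The infinite-width loss of correlations in Sec.~\ref{sec:kernel} should be credited to this line of work. At infinite width, however, Proposition~\ref{prop:signal} shows that the kernel determines the input correlations at every finite depth. To our knowledge, the depth at which a finite orthogonal network loses them has not been determined before.

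Guillen and Gerken~\cite{GG} derive the orthogonal recursions for the NTK correlators and their descendants, and expand them at large depth for tanh. Our theorem is consistent with that work and with the tanh measurements of Ref.~\cite{DKR}. The correlators there are normalized by the whole kernel. When $\sigma''(0)\neq0$, the part of the kernel that depends on $c$ is smaller than the whole by a factor $\ell^{-\kappa}$. Measured against that part, a saturated variance of order $1/n$ grows like $\ell^{2\kappa}/n$.

Loss of information with depth has also been studied for sign activations~\cite{Das} and for ReLU networks with Gaussian weights~\cite{ReLU}. Avelin and Karlsson~\cite{AK} observed total variation cutoffs numerically in narrow networks. Our transition has a window of the same order as $L_*$, so we use the word ``cutoff'' for a limiting depth scale and not for an abrupt transition in their sense. As for methods, Sec.~\ref{sec:clt} follows the classical route to asymptotic normality in stochastic approximation~\cite{Fabian}. Averaging an integration by parts over many layers is a discrete version of the Bismut--Elworthy--Li formula~\cite{EL}.

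\section{Conclusion and outlook}
\label{sec:concl}

For the activations and data considered here, orthogonal weights raise the depth at which a critical network forgets its inputs from $n^{1/(1+2\kappa)}$ to $n^{1/(2\kappa)}$, and none of the other ensembles we treat does better. The fluctuations saturate in all of these orthogonal networks, so saturation alone does not remove the cutoff. The plateau value also matters: each $\Vi>-2$ comes with the finite exponent $15/(2+\Vi)$. This includes shifted tanh activations arbitrarily close to tanh.

Several questions remain. Our theorem fixes the number of inputs, and it would be useful to know how $L_*$ grows with the size of the dataset. Unequal input norms supply a second signal, which relaxes at the rate $1$ in $\Lambda$, so we expect them to change the exponent when $\kappa>1$. Finally, our lower bound concerns preactivations at initialization and models trained on top of them. It does not constrain algorithms that update the early layers. Extending the smoothing argument to the joint law of the preactivations and the NTK would be a first step in that direction.

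\appendix

\section{Averages over the rows of an orthogonal frame}
\label{app:avg}

Here we prove Lemma~\ref{lem:avg}. Let $M=\zeta^T\zeta/n$ and realize $\xi=\zeta M^{-1/2}$. By left invariance of $\zeta$, this $\xi$ is uniform and independent of $M$. Each entry of $\xi$ is a coordinate of a uniform point on a sphere of radius $\sqrt n$, so its moments are bounded uniformly in $n$.

Put $R=M^{1/2}-I$, so that $\zeta_i=\xi_i+R\xi_i$. Since $\|R\|\le\|M-I\|$, we have $\|R\|_k\le C_kn^{-1/2}$. Since $2R=M-I-R^2$ and $\E M=I$, we also have $\|\E R\|\le C/n$.

The mean value theorem and H\"older's inequality give
\[
\|\phi_j(\zeta_{[j]})-\phi_j(\xi_{[j]})\|_k\le C_{k,q}An^{-1/2}.
\]
The variables $\phi_j(\zeta_{[j]})$ are independent and have bounded moments. By the Marcinkiewicz--Zygmund inequality, their centered sum divided by $n$ is $O(An^{-1/2})$ in $L^k$. This proves the first bound, for $\zeta$ and then for $\xi$.

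For the second bound, expand to second order:
\[
\phi_j(\zeta_{[j]})-\phi_j(\xi_{[j]})=\sum_{i\in[j]}\nabla_i\phi_j(\xi_{[j]})\cdot R\xi_i+\text{remainder}.
\]
The remainder is $O(A/n)$ in $L^1$. By independence, $R$ may be replaced by $\E R$ in the expectation of the linear term, which is therefore also $O(A/n)$.\qed

\section{Integration by parts in one layer}
\label{app:smooth}

Here we prove Lemma~\ref{lem:smooth}. Let $\partial_j$ be the derivative at $\theta=0$ along the rotation
\[
(x,x')\mapsto(x\cos\theta+x'\sin\theta,\ x'\cos\theta-x\sin\theta)
\]
of the pair $\omega_j$. For an unpaired row set $\partial_j=0$. These rotations preserve the law of $\omega$, so $\E\,\partial_jG=0$ for smooth $G$ with polynomially bounded derivatives.

\subsection{Nondegeneracy}

Let $\varphi_j^0$ be $\varphi_j$ evaluated at $y=y^*$ and, in the nonlinear case, at $K=0$. Choose an integer $q$ large enough that, with $\varpi_j=(1+|\omega_j|^2)^q$, the derivatives $\partial_j\varphi_j$, $\partial_j^2\varphi_j$, $D_y\varphi_j$, $\partial_jD_y\varphi_j$, $\partial_j\varphi_j^0$ and $\partial_j^2\varphi_j^0$ are all bounded by $C\varpi_j^{1/3}$, and
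\begin{equation}
|\partial_j\varphi_j-\partial_j\varphi_j^0|\le C(r+L^{-1/2})\,\varpi_j^{1/3}.
\label{eq:close}
\end{equation}
The constant in Eq.~(\ref{eq:close}) does not depend on $r$, because $y^{1/2}$ is smooth on a fixed neighborhood of $y^*$. Note that $\partial_j\varpi_j=0$. Define
\[
\Gamma=\frac1n\sum_j\partial_j\varphi_j\otimes\partial_j\varphi_j,\qquad
\Gamma^0=\frac1n\sum_j\partial_j\varphi^0_j\otimes\partial_j\varphi^0_j,\qquad
\Omega=\frac1n\sum_j\varpi_j ,
\]
and let $\bar\Gamma^0$ and $\bar\Omega$ be the expectations of $\Gamma^0$ and $\Omega$ when the rows are independent Gaussians.

We claim that $\bar\Gamma^0\ge2\lambda I$ for some $\lambda>0$ independent of $n$ and $r$. Let $h\neq0$ be symmetric. In case 1, $Q(z)=\tr(hp(z))$ is a nonzero homogeneous cubic, and
\[
\tr(h\,\partial_j\varphi_j^0)=z'\cdot\nabla Q(z)-z\cdot\nabla Q(z').
\]
The two terms are nonzero and have different degrees in $z$, so they do not cancel. In cases 2 and 3 the same expression equals $2(t-t')z^Thz'$ and $2z^Thz'$ respectively. Each of these polynomials has positive mean square, provided $t\ne t'$ in case 2. The claim follows by compactness of the unit sphere of $h$, using $\sum_j(t-t')^2\ge n-1$ in case 2.

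Let $\vartheta=\vartheta_0(\Gamma^0-\bar\Gamma^0,\Omega-\bar\Omega)$. Here $\vartheta_0$ is a fixed smooth function with values in $[0,1]$, equal to one near the origin, and supported where $\|\Gamma^0-\bar\Gamma^0\|\le\lambda/2$ and $|\Omega-\bar\Omega|\le1$. Lemma~\ref{lem:avg} and Markov's inequality give $\Pp(\vartheta\neq1)\le C_kn^{-k}$ for every $k$. Let $\widetilde\Pp$ have density $\vartheta^2/\E\vartheta^2$, which satisfies the required bound.

On the support of $\vartheta$ we have $\Omega\le C$, so Eq.~(\ref{eq:close}) gives $\|\Gamma-\Gamma^0\|\le C(r+L^{-1/2})$. For small $r$ and large $L$, it follows that $\Gamma\ge\lambda I$ there, for every $y$.

\subsection{The derivative bound}

Fix $y$ and a unit vector $h$. On a neighborhood of the support of $\vartheta$, set
\[
w=\Gamma^{-1}\big(h/s+D_yF\,h\big),\qquad X_j=n^{-1/2}\,\partial_j\varphi_j\cdot w .
\]
These are chosen so that a rotation of the rows reproduces a change of $y$:
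\[
\sum_jX_j\,\partial_j(y+sF)=s\Gamma w=h+sD_yF\,h .
\]
Let $U=u(y+sF)$. Differentiating under the expectation and integrating by parts,
\begin{equation}
\E[\vartheta^2]\;h\cdot\nabla_y\widetilde\E U=\E\Big[\vartheta^2\sum_jX_j\partial_jU\Big]=-\E\big[\vartheta\,(U-\widetilde\E U)\,\mathcal R\big],
\label{eq:ibp}
\end{equation}
where
\[
\mathcal R=\vartheta\,w\cdot\frac1{\sqrt n}\sum_j\partial_j^2\varphi_j+\frac{\vartheta}{\sqrt n}\sum_j\partial_j\varphi_j\cdot\partial_jw+2\sum_jX_j\,\partial_j\vartheta .
\]
By Cauchy--Schwarz, it suffices to show $\|\mathcal R\|_2\le C/s$.

In every case $s\sqrt n\le C$. On the support of $\vartheta$ we have $\|D_yF\|\le C\sqrt n\,\Omega\le C/s$, and hence $|w|\le C/s$. For $j\neq j'$, the product $\partial_j^2\varphi_j\cdot\partial_{j'}^2\varphi_{j'}$ is a $\partial_j$-derivative, so its mean is zero. Therefore $n^{-1/2}\sum_j\partial_j^2\varphi_j$ is bounded in $L^2$, and the first term of $\mathcal R$ is $O(1/s)$ in $L^2$.

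For the other two terms, only the $j$-th summand of $\Gamma$, $\Gamma^0$ or $F$ depends on $\omega_j$. This gives
\[
\|\partial_j\Gamma\|+|\partial_j\vartheta|\le \frac{C\varpi_j^{2/3}}{n},\qquad
\|\partial_jD_yF\|\le\frac{C\varpi_j^{1/3}}{\sqrt n}\le\frac{C\varpi_j^{1/3}}{ns}.
\]
Since $\partial_jw=\Gamma^{-1}\big(\partial_jD_yF\,h-(\partial_j\Gamma)w\big)$, we get $|\partial_jw|\le C\varpi_j^{2/3}/(ns)$ on the support of $\vartheta$. Both terms are therefore bounded pointwise by $C\Omega/(s\sqrt n)\le C/s$ there, and they vanish elsewhere. Eq.~(\ref{eq:ibp}) now gives the lemma.\qed

\end{document}
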